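# Recorded histories and answer sets: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main theorem of Balduccini and Gelfond's *Diagnostic reasoning with A-Prolog*. The theorem concerns action language $\mathcal{AL}$ with Boolean fluents. It says that, if a recorded history specifies the initial value of every fluent, then its models are exactly the sequences defined by answer sets of the corresponding logic program. Our proof has one lemma, which computes what is derivable from a reduct of that program. It works on the original encoding and uses neither splitting nor partial evaluation.

## 1 Introduction

This paper revisits the connection between action languages and A-Prolog, that is, logic programming under the answer set semantics (Gelfond and Lifschitz 1988; 1991). Consider an agent whose knowledge consists of

1. an *action description*, which determines a transition diagram, and
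2. a *recorded history* of observations and action occurrences.

The paths of the diagram that agree with the history are called its *models*. Balduccini and Gelfond (2003), cited below as BG, translate both kinds of knowledge into a logic program. Their Theorem 1 states that, when the initial situation is completely recorded, the answer sets of the program define precisely the models. The correctness of their diagnostic algorithms rests on this result.

We will illustrate the definitions with a small device.

**Example 1.** A self-holding relay has a contact and a coil. Pressing a button closes the contact, a closed contact turns the coil on, and a coil that is on keeps the contact closed. If the relay starts off and nobody presses the button, it should stay off, although each of the two conditions would sustain the other.

BG prove their theorem through six lemmas and a proposition. They introduce a simpler encoding and verify it for one transition. They extend this to paths by the Splitting Set Theorem (Lifschitz and Turner 1994), add the observations, and return to the actual encoding by a theory of partial evaluation and conservative extensions.

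Our approach is to *take the reduct before decomposing the program*. Apart from a constraint, default negation occurs only in the inertia axiom. A proposed trajectory therefore determines the reduct, and the reduct can be evaluated by a recursion on time. This simplifies the proof in three ways.

- The recursion replaces the splitting of programs and the shifting of their time indices.
- Auxiliary predicates are handled by reading off their derivations, so no second encoding is needed.
- Both directions follow together from a comparison of two equations.

As in BG, actions may be concurrent, static laws may be cyclic, and the diagram need not be deterministic.

The paper is organized as follows. Section 2 defines histories and their models, and Section 3 states the theorem and two corollaries. Sections 4 and 5 contain related work and conclusions. Sections 6 and 7 recall the semantics of the two languages, and Section 8 gives the proofs.

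## 2 Modeling the domain

The definitions in this section and the next are those of BG. Fix finite sets of *fluents* and of *elementary actions*. A *fluent literal* is a fluent $f$ or its negation $\neg f$. We write $\bar l$ for the literal contrary to $l$, and $\overline S$ for $\{\bar l : l\in S\}$. A set of fluent literals is *complete* if it contains at least one of $f,\neg f$ for every $f$, and *consistent* if it never contains both. An *action* is a set, possibly empty, of elementary actions.

An action description $SD$ of $\mathcal{AL}$ (Baral and Gelfond 2000) is a finite set of

- *dynamic laws* $causes(e,l,[l_1,\dots,l_m])$,
- *static laws* $caused(l,[l_1,\dots,l_m])$, and
- *impossibility conditions* $impossible\_if(e,[l_1,\dots,l_m])$.

Here $e$ is an elementary action, and the *head* $l$ and the *preconditions* $l_1,\dots,l_m$ are fluent literals. Section 7 defines the transition diagram of $SD$.

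A *recorded history* $\Gamma_n$ is a set of atoms $obs(l,t)$ with $0\le t\le n$ and $hpd(e,t)$ with $0\le t<n$. We put
$$O_t=\{l : obs(l,t)\in\Gamma_n\},\qquad H_t=\{e : hpd(e,t)\in\Gamma_n\}.$$
The *initial situation is complete* if $O_0$ is complete.

**Definition 1.** A *model* of $\Gamma_n$ is a path $\langle\sigma_0,a_0,\sigma_1,\dots,a_{n-1},\sigma_n\rangle$ of the diagram with $a_t=H_t$ for all $t<n$ and $O_t\subseteq\sigma_t$ for all $t\le n$.

The relay of Example 1 is described by
$$causes(press,closed,[\,]),\qquad caused(on,[closed]),\qquad caused(closed,[on]).$$
Let $n=1$, $O_0=\{\neg on,\neg closed\}$ and $O_1=\emptyset$. If $H_0=\{press\}$, the only model ends in $\{on,closed\}$. If $H_0=\emptyset$, the only model ends in $O_0$.

## 3 Computing models of a history

Give each dynamic or static law its own name $d$. A law with head $l$ and preconditions $l_1,\dots,l_m$ is encoded by the facts
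$$head(d,l),\quad prec(d,1,l_1),\ \dots,\ prec(d,m,l_m),\quad prec(d,m+1,nil).$$
We add $s\_law(d)$ if the law is static, and $d\_law(d)$ and $action(d,e)$ if it is a dynamic law for $e$. An impossibility condition is encoded by the constraint
$$\leftarrow h(l_1,T),\dots,h(l_m,T),\ o(e,T).$$
The program $\alpha(SD,\Gamma_n)$ consists of these facts and constraints, the facts $\Gamma_n$, and the following rules.

$$
\begin{array}{rrcl}
1.& h(L,T+1)&\leftarrow& d\_law(D),\ head(D,L),\ action(D,A),\ o(A,T),\ prec\_h(D,T).\\
2.& h(L,T)&\leftarrow& s\_law(D),\ head(D,L),\ prec\_h(D,T).\\
3.& all\_h(D,N,T)&\leftarrow& prec(D,N,nil).\\
4.& all\_h(D,N,T)&\leftarrow& prec(D,N,P),\ h(P,T),\ all\_h(D,N+1,T).\\
5.& prec\_h(D,T)&\leftarrow& all\_h(D,1,T).\\
6.& h(L,T+1)&\leftarrow& h(L,T),\ \mathit{not}\ h(\overline L,T+1).\\
7.& &\leftarrow& h(L,T),\ h(\overline L,T).\\
8.& o(A,T)&\leftarrow& hpd(A,T).\\
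9.& h(L,0)&\leftarrow& obs(L,0).\\
10.& &\leftarrow& obs(L,T),\ \mathit{not}\ h(L,T).
\end{array}
$$

Rules stand for their ground instances. The variables $L,P$ range over fluent literals, $A$ over elementary actions, $D$ over names of laws, and $N$ over the indices used in the $prec$ facts. Time arguments lie in $\{0,\dots,n\}$. A longer horizon makes no difference (see the remark in Section 8.1).

For a set $X$ of ground literals of the program, let $X_t=\{l : h(l,t)\in X\}$.

**Definition 2.** $X$ *defines* the sequence $\langle\sigma_0,a_0,\dots,a_{n-1},\sigma_n\rangle$ if $\sigma_t=X_t$ for all $t\le n$ and $a_t=\{e : o(e,t)\in X\}$ for all $t<n$.

**Theorem 1** (BG). *Let $\Gamma_n$ have a complete initial situation. A sequence $M$ is a model of $\Gamma_n$ iff some answer set of $\alpha(SD,\Gamma_n)$ defines $M$.*

The proof also shows that this answer set is unique.

Two consequences are used in diagnosis. The first concerns the *awareness axioms* $R$, which are the rules $h(l,0)\leftarrow\mathit{not}\ h(\bar l,0)$ for all fluent literals $l$.

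**Corollary 1** (BG). *For an arbitrary history $\Gamma_n$, a sequence $M$ is a model of $\Gamma_n$ iff some answer set of $\alpha(SD,\Gamma_n)\cup R$ defines $M$.*

The second concerns unobserved actions. Let $G$ be a set of pairs $(e,t)$, with $e$ an elementary action and $0\le t<n$. Let $DM$ contain, for each $(e,t)\in G$, the rules
$$o(e,t)\leftarrow\mathit{not}\ \neg o(e,t),\qquad \neg o(e,t)\leftarrow\mathit{not}\ o(e,t).$$

**Corollary 2.** *For an arbitrary history $\Gamma_n$, some answer set of $\alpha(SD,\Gamma_n)\cup R\cup DM$ defines $M$ iff $M$ is a model of $\Gamma_n\cup U$ for some $U\subseteq\{hpd(e,t):(e,t)\in G\}$.*

This is the correspondence behind BG's computation of candidate diagnoses. There the history includes the unexpected observations, $G$ lists the possible earlier occurrences of exogenous actions, and $U$ is an explanation.

## 4 Related work

The successor state equation of Section 7 is due to McCain and Turner (1995). Its expression by inertia rules goes back to Przymusinski and Turner (1995) and Turner (1997). Lifschitz and Turner (1999) prove a correspondence between paths and answer sets for language $\mathcal C$. Son et al. (2022) survey the use of such results in planning.

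The closest proof is BG's own. Our Step 3 uses the same elementary facts about inertia as their lemma on single transitions, and we do not claim these facts as new. Balduccini and LeBlanc (2019) use a single-transition lemma of the same form for an extension of $\mathcal{AL}$. Son et al. (2006), for language $\mathcal B$, and Brännström and Nieves (2026), for language $\mathcal C_{MT}$, rely on splitting. Giordano, Martelli and Theseider Dupré (2013) verify an encoding by checking closure and minimality directly. Their trajectories, however, are themselves defined as temporal answer sets, rather than by the successor state equation.

Describing least models by finite derivations is classical (van Emden and Kowalski 1976), and non-circular support was used by Fages (1991) to characterize stable models. Evaluating a program layer by layer is also the intuition behind splitting. Our contribution is to apply these ideas to the reduct of the whole of BG's program, where a single induction on derivations suffices. We know of no shorter complete proof of Theorem 1.

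## 5 Conclusions

We have proved BG's theorem, in its original generality, from the definitions alone. The argument:

- reduces the existence of an answer set defining a given sequence to one recursion and the program's constraints;
- identifies that recursion with the successor state equation;
- covers incomplete initial situations, in the presence of the awareness axioms, by changing only the first term of the recursion.

It would be interesting to see how far the argument extends to languages with defeasible causal laws.

## 6 Syntax and semantics of A-Prolog

A ground *rule* has the form
$$p\leftarrow q_1,\dots,q_i,\ \mathit{not}\ r_1,\dots,\mathit{not}\ r_j,$$
where $p$, the $q$'s and the $r$'s are literals. If $p$ is absent, the rule is a *constraint*. A set $X$ *violates* a constraint if it contains all the $q$'s and none of the $r$'s.

The *reduct* of a program relative to $X$ is obtained from its non-constraint rules. We delete each rule that has some $r$ in $X$, and erase the $\mathit{not}$ parts of the others.

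A *derivation* in a reduct is a finite tree of literals in which each node and its children are the head and the body of a rule. The roots of derivations are called *derivable*. They form the least set closed under the reduct: derivations can be joined by a rule, and by induction every closed set contains every root.

A set $X$ without contrary literals is an *answer set* if it violates no constraint and equals the set of literals derivable in the reduct relative to $X$. BG keep the constraints in the reduct and ask for a minimal closed set. This is equivalent, since a constraint without $\mathit{not}$ that is satisfied by a set is satisfied by its subsets.

In $h(\neg f,t)$ the expression $\neg f$ is a term. Contrary program literals can thus arise only in Corollary 2.

## 7 Syntax and semantics of $\mathcal{AL}$

The three kinds of laws were listed in Section 2. Let $S$ be any set of fluent literals and $a$ any action.

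- $S$ is *closed* if it contains the head of each static law whose preconditions it contains. $Cn(S)$ is the least closed superset of $S$.
- $E(a,S)$ is the set of heads of the dynamic laws whose elementary action belongs to $a$ and whose preconditions belong to $S$.
- $a$ is *executable* in $S$ if no impossibility condition has its elementary action in $a$ and all its preconditions in $S$.

A *state* is a complete, consistent, closed set of fluent literals. The diagram of $SD$ has a transition $\langle\sigma,a,\sigma'\rangle$ when $\sigma$ and $\sigma'$ are states, $a$ is executable in $\sigma$, and
$$\sigma'=Cn\big(E(a,\sigma)\cup(\sigma\cap\sigma')\big).\tag{MT}$$

## 8 Proofs of the theorems

### 8.1 Proof of Theorem 1

The proof has three steps. We compute the reduct determined by a sequence, obtain conditions for that sequence to be defined by an answer set, and compare them with Definition 1.

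Fix $M=\langle\sigma_0,a_0,\dots,a_{n-1},\sigma_n\rangle$, where the $\sigma_t$ are *arbitrary* sets of fluent literals and the $a_t$ are arbitrary actions. All sets that define $M$ give the same reduct of $\alpha(SD,\Gamma_n)$. It consists of the facts, rules 1–5, 8 and 9, and
$$6'.\quad h(l,t+1)\leftarrow h(l,t)\qquad\text{for } t<n \text{ and } \bar l\notin\sigma_{t+1}.$$
Let $Y$ be the set of atoms derivable in this reduct. By the definition of an answer set:

> $(\ast)$ Some answer set defines $M$ iff $Y$ defines $M$ and violates no constraint. That answer set is then $Y$.

#### Step 1

**Lemma 1.** *We have $o(e,t)\in Y$ iff $hpd(e,t)\in\Gamma_n$. Moreover, $Y_t=Cn(B_t)$ for all $t\le n$, where*
$$B_0=O_0,\qquad B_{t+1}=E(H_t,Y_t)\cup\big(Y_t\setminus\overline{\sigma_{t+1}}\big).$$

*Proof.* The predicates used in the facts occur in the head of no other rule, and $o$ occurs in the head of rule 8 only. This gives the first claim.

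Let $d$ name a law with preconditions $l_1,\dots,l_m$. There is only one way to derive $prec\_h(d,t)$: by rule 5, preceded by $m$ uses of rule 4 and one of rule 3. Apart from facts, the remaining premises of this chain are $h(l_1,t),\dots,h(l_m,t)$. So $prec\_h(d,t)\in Y$ iff $l_1,\dots,l_m\in Y_t$, and any derivation of $prec\_h(d,t)$ contains derivations of all the $h(l_i,t)$.

It follows that $B_t$ is exactly the set of $l$ such that $h(l,t)$ has a derivation ending in rule 9, 1 or $6'$. It also follows, by rule 2, that $Y_t$ is closed. Hence $Cn(B_t)\subseteq Y_t$.

For the converse, we show $l\in Cn(B_t)$ by induction on the size of a derivation of $h(l,t)$. If the last rule is 9, 1 or $6'$, then $l\in B_t$. Otherwise it is rule 2, applied to a static law with head $l$. The preconditions of that law have smaller derivations at the same time $t$. They therefore lie in $Cn(B_t)$, and so does $l$. ∎

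#### Step 2

Since $M$ is fixed, the lemma determines $Y_0$, and determines each $Y_{t+1}$ from $Y_t$. Thus $Y_t=\sigma_t$ for all $t$ iff the $\sigma_t$ satisfy the same recursion:
$$\sigma_0=Cn(O_0),\qquad \sigma_{t+1}=Cn\big(E(H_t,\sigma_t)\cup(\sigma_t\setminus\overline{\sigma_{t+1}})\big)\quad(t<n).\tag{S}$$
("Only if" is substitution, and "if" is induction on $t$.) Hence $Y$ defines $M$ iff (S) holds and $a_t=H_t$ for all $t<n$.

When $Y$ defines $M$, constraint 7 says that each $\sigma_t$ is consistent, and constraint 10 says that $O_t\subseteq\sigma_t$. The remaining constraints say that each $a_t$ is executable in $\sigma_t$. By $(\ast)$, some answer set defines $M$ iff (S) holds together with
$$
\begin{aligned}
&\sigma_t\text{ is consistent and }O_t\subseteq\sigma_t &&(t\le n),\\
&a_t=H_t\text{ and }a_t\text{ is executable in }\sigma_t &&(t<n).
\end{aligned}\tag{C}
$$

#### Step 3

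By Definition 1, $M$ is a model iff (C) holds together with
$$\text{every }\sigma_t\text{ is complete and closed, and every }\langle\sigma_t,a_t,\sigma_{t+1}\rangle\text{ satisfies (MT)}.\tag{T}$$
It remains to show that, given (C), conditions (S) and (T) are equivalent.

First, (S) implies that every $\sigma_t$ is complete. Indeed, $\sigma_0$ includes the complete set $O_0$. If $\sigma_t$ is complete and $f$ is a fluent, choose $l\in\sigma_t\cap\{f,\neg f\}$. Either $\bar l\in\sigma_{t+1}$, or $l\in\sigma_t\setminus\overline{\sigma_{t+1}}\subseteq\sigma_{t+1}$. So $\sigma_{t+1}$ is complete.

Both conditions thus imply completeness, and we may assume it. A complete consistent set contains $l$ exactly when it omits $\bar l$, and it has no proper complete subset. Therefore
$$\sigma_t\setminus\overline{\sigma_{t+1}}=\sigma_t\cap\sigma_{t+1}\qquad\text{and}\qquad O_0=\sigma_0.$$
The first equation of (S) now says that $\sigma_0$ is closed. The others are the equations (MT), which also make $\sigma_1,\dots,\sigma_n$ closed. This is (T), and Theorem 1 is proved. ∎

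**Remark.** Suppose the program is grounded up to a time $n'>n$. Regard $\Gamma_n$ as a history up to $n'$, whose additional actions are empty. The empty action is always executable, and for it (MT) gives $\sigma'\subseteq Cn(\sigma)=\sigma$. So the only successor of a state $\sigma$ under this action is $\sigma$ itself, which does satisfy (MT). Truncation is therefore a bijection between the models up to $n'$ and those up to $n$, and the theorem holds for this grounding too.

### 8.2 Proofs of the corollaries

*Proof of Corollary 1.* The rules $R$ add to the reduct the facts $h(l,0)$ with $\bar l\notin\sigma_0$. These act just as the conclusions of rule 9 do. So Steps 1 and 2 hold with $O_0$ replaced, in Lemma 1 and in (S), by
$$O_0'=O_0\cup\{l:\bar l\notin\sigma_0\}.$$
Step 3 needs two properties of this set, and both hold whether or not $O_0$ is complete. If $O_0'\subseteq\sigma_0$, then $\sigma_0$ is complete. If $\sigma_0$ is complete, consistent and includes $O_0$, then $O_0'=\sigma_0$. ∎

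*Proof of Corollary 2.* Let
$$U_M=\{hpd(e,t):(e,t)\in G,\ e\in a_t\},\qquad K=\{\neg o(e,t):(e,t)\in G,\ e\notin a_t\}.$$
If $M$ is a model of $\Gamma_n\cup U$ with $U$ as in the statement, then $\Gamma_n\cup U=\Gamma_n\cup U_M$. By Corollary 1, it suffices to show that $M$ is defined by an answer set of the first of the programs
$$\alpha(SD,\Gamma_n)\cup R\cup DM,\qquad \alpha(SD,\Gamma_n\cup U_M)\cup R$$
iff it is defined by an answer set of the second.

In an answer set of the first program that defines $M$, the $\neg o$ literals are exactly $K$, by the second rule of $DM$. Relative to any set that defines $M$ and has these $\neg o$ literals, $DM$ reduces to the facts $K$ and the facts $o(e,t)$ that rule 8 would obtain from $U_M$. The reducts of the two programs thus derive the same literals, except that the first also derives $K$ and the second also derives $U_M$. These extra literals occur in no constraint, and no member of $K$ is contrary to an $o$ atom of a set defining $M$. So $(\ast)$ gives the same condition for both programs. ∎
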